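\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The Price of a Hidden State in Deterministic Non-Clairvoyant Scheduling with Distributional Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the total completion time of preemptive non-clairvoyant schedules on one machine, when the prediction is a finitely supported distribution of the job sizes. Consistency compares the expected cost with that of the best policy for this distribution, and robustness is the worst-case competitive ratio. For a prediction concentrated on one vector, Benomar and Perchet showed that the optimal deterministic robustness at consistency $1+\eps$ is $\eps^{-1/2}+O(1)$. We study predictions under which the sizes are independent given a hidden state with $k$ values. For every $k\ge2$ and $\eps\in(0,1]$, we prove that the optimal deterministic robustness is
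\[
\Theta\Big(\min\big\{(\ln k)^{1/3}\,\eps^{-2/3},\ \eps^{-1}\big\}\Big),
\]
with absolute constants and no restriction on computation time. Thus one hidden bit changes the exponent from $1/2$ to $2/3$. The lower bound uses a job whose size reveals the state. The upper bound comes from a structural property of optimal policies, which limits how much time they can spend on a few long jobs in order to learn about the others.
\end{abstract}

\section{Introduction}

In non-clairvoyant scheduling, one machine processes $n$ jobs, and the size of a job becomes known only when it ends. Preemption is free, and the cost is the sum of the completion times. With known sizes, the optimum $\OPT$ serves the shortest job first~\cite{Smi56}. Without them, Round-Robin pays at most $2\,\OPT$, and no smaller factor holds for all $n$~\cite{MPT94}.

Learning-augmented algorithms~\cite{LV21,PSK18} use an untrusted prediction to improve on such worst-case bounds. Their \emph{consistency} is their ratio when the prediction is right, and their \emph{robustness} is their ratio when it is arbitrary. For predicted job sizes, a line of work~\cite{PSK18,WZ20,BCLS25,LCL26} led to the exact deterministic trade-off, found by Benomar and Perchet~\cite{BP26}. At robustness $R>2$, the best consistency is
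\[
c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big)=1+R^{-2}+O(R^{-3}).
\]
Consistency $1+\eps$ therefore costs robustness about $\eps^{-1/2}$.

A statistical model of a workload usually outputs a distribution. Often the jobs also share an unobserved cause, such as the application that submitted the batch or the data on which it runs. The simplest model of this is a mixture of $k$ product distributions, in which completing one job gives information about the others. We ask how much of the guarantee of~\cite{BP26} survives for such predictions. Their lower bound still applies, since a point mass is a mixture. In the other direction, time sharing with Round-Robin~\cite{PSK18} makes any policy $O(1/\eps)$-robust at the loss of a factor $1+\eps$. We show that, for every fixed $k\ge2$, neither bound has the right order.

\subsection{Contributions}

A \emph{$k$-mixture} is a finitely supported distribution $\mu$ on $(0,\infty)^n$ that is a convex combination of at most $k$ product distributions. The marginals may differ from job to job, and nothing is assumed about their shape or range. Let $V(\mu)$ be the least expected cost of a non-clairvoyant policy that knows $\mu$. An algorithm that receives $\mu$ is \emph{$c$-consistent on $k$-mixtures} if its expected cost under $\mu$ is at most $c\,V(\mu)$ for every $k$-mixture $\mu$. It is \emph{$R$-robust} if it pays at most $R\,\OPT(p)$ for every prediction and every size vector $p$, inside or outside the support. On point masses these are the usual definitions. Put
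\[
\varphi(k,R)=\min\Big\{\frac{\sqrt{\ln k}}{R^{3/2}},\ \frac1R\Big\}.
\]

Our algorithm, \emph{Hedged Simulation} ($\HS_R$), follows an optimal policy for $\mu$ and interrupts it when robustness is at risk. It needs neither $k$ nor a decomposition of $\mu$.

\begin{theorem}[Upper bound]\label{thm:ub}
There is an absolute constant $C_1$ such that, for all $R\ge2$ and $k\ge2$, the deterministic algorithm $\HS_R$ is $R$-robust and $(1+C_1\varphi(k,R))$-consistent on $k$-mixtures.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
There is an absolute constant $c_1>0$ such that, for all $R\ge2$ and $k\ge2$, some $k$-mixture $\mu$ on $O(R)$ jobs forces every deterministic $R$-robust algorithm to have expected cost at least $(1+c_1\varphi(k,R))\,V(\mu)$.
\end{theorem}

Let $R_k^*(1+\eps)$ be the infimum of the $R\ge2$ for which some deterministic $R$-robust algorithm is $(1+\eps)$-consistent on $k$-mixtures.

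\begin{corollary}\label{cor:frontier}
Uniformly in $k\ge2$ and $\eps\in(0,1]$,
\[
R_k^*(1+\eps)=\Theta\Big(\min\big\{(\ln k)^{1/3}\eps^{-2/3},\ \eps^{-1}\big\}\Big).
\]
\end{corollary}

So the rate $\eps^{-1/2}$ fails already for one hidden bit. On the other hand, $\HS_R$ is asymptotically better than time sharing whenever $\ln k=o(1/\eps)$. These results concern information only: $\HS_R$ calls an optimal policy, and we do not claim that one can be computed efficiently.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:algo} defines the algorithm. Section~\ref{sec:overview} states the two intermediate results and derives Theorem~\ref{thm:ub} from them. Section~\ref{sec:disc} lists limitations and open questions. The appendix contains the remaining proofs.

\subsection{Technical overview}

\paragraph{The robustness invariant.} A deterministic $R$-robust algorithm can never have paid more than $R$ times the optimum of the work it has done so far~\cite{BP26}. Running one long job while many others wait violates this invariant. With a correct point prediction, an optimal schedule never runs a long job before short ones. With a hidden state it may do so, because the long job may reveal the state. The trade-off is thus governed by how much an optimal policy is willing to pay for information.

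\paragraph{Algorithm analysis.} We have no description of the optimal policy, so we bound this payment by comparison with a second policy. The second policy completes a constant fraction of the jobs while learning the state from them, and then resumes the optimal one. It postpones the work on long jobs, and we bound its losses by the entropy of the state. Optimality then implies that there was little work to postpone. To avoid logarithmic losses, we show that a suitable job can always be run for a duration whose waste is paid for by its chance of completing and by the information obtained.

\paragraph{A matching lower bound.} Take two groups of about $R$ jobs whose mean sizes differ by $\Theta(R^{-1/2})$. One more job, of size $\Theta(\sqrt R)$, reveals which group is shorter. A robust algorithm cannot run that job alone from the start. We show that every alternative loses $\Omega(\sqrt R)$, out of a total cost of $O(R^2)$.

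\subsection{Related work}

\paragraph{Scheduling with predictions.} The closest work is~\cite{BP26}, from which we take the invariant, the layer formula for the optimum, and the principle of hedging only when the invariant requires it. The adversary behind the invariant goes back to Wei and Zhang~\cite{WZ20}. Li, Christianson and Li~\cite{LCL26} independently obtained the lower bound $c(R)$, together with bounds for each $n$. Tu, Liu and Shen~\cite{TLS26} derive robustness of order $\eps^{-1/2}$ from limits on the relative service of the jobs. These papers measure consistency against the clairvoyant optimum under exact predictions.

\paragraph{Distributional predictions.} Predicted distributions have been studied for binary search~\cite{DIL24} and contract scheduling~\cite{ABDS24}, among other problems. For independent job sizes, an index policy is optimal~\cite{Sev74,Git79}. Moseley, Newman, Pruhs and Zhou~\cite{MNPZ25} make it tolerant to small errors in the predicted marginals, which is a different requirement from a competitive ratio on every instance.

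\paragraph{Learning while scheduling.} Bayesian scheduling of two classes of exponential jobs is analyzed in~\cite{MRV11}, and the learning of job types in~\cite{MRS23}. Several predictions can be combined by sampling jobs~\cite{DILMV22,EKMM24,BCLS25}. For example, \cite{BCLS25} combine $k$ algorithms with computable pairwise delays at an additive cost $O(n^{5/3}(\log k)^{1/3}\max_jp_j)$. Our comparison needs a smaller loss, which cannot depend on the largest size, and it must end by resuming an arbitrary adaptive policy.

\paragraph{Techniques.} Paying a reward for a completion is the standard way to analyze the Gittins index~\cite{Web92}. Charging losses to mutual information is the method of Russo and Van Roy~\cite{RV16,RV18}. Estimating a quantile of the sizes by Round-Robin on a sample appears in~\cite{IKQP21}. Inequality~\eqref{eq:change} below is a version of the simulation lemma of reinforcement learning~\cite{KS02}.

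\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} All jobs are present at time $0$. A policy divides one unit of speed among the unfinished jobs, as a function of the completions seen so far. We write $e_j(t)$ for the processing received by job $j$, called its elapsed time, $C_j$ for its completion time, and $N(t)$ for the number of unfinished jobs. The cost paid by time $t$ is $F(t)=\int_0^tN(u)\,du$. A superscript $\pi$ refers to the run of a policy $\pi$, whose total cost is $\pi(p)$. Every schedule satisfies the pairwise bound of~\cite{MPT94},
\begin{equation}\label{eq:pairs}
\sum_jC_j\ \ge\ \sum_jp_j+\sum_{i<j}\big(e_i(C_j)+e_j(C_i)\big),
\end{equation}
with equality if it never idles. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{The frozen instance.} For a vector $e\ge0$, let $|e|=\sum_je_j$ and $\nu_x(e)=|\{j:e_j>x\}|$, and abbreviate $n_x=\nu_x(p)$. The optimal cost of the instance with sizes $e$ is
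\begin{equation}\label{eq:phi}
\Phi(e)=|e|+\sum_{i<j}\min(e_i,e_j)=\int_0^\infty\frac{\nu_x(e)(\nu_x(e)+1)}2\,dx ;
\end{equation}
see~\cite[Lemma A.1]{BP26}. In particular $\OPT=\Phi(p)$. The function $\Phi$ is non-decreasing. It is a minimum of linear functions, one for each order of the jobs, so $\Phi(e+e')\ge\Phi(e)+\Phi(e')$.

\paragraph{Simulation.} A schedule that has already given processing $a$ can \emph{simulate} a policy $\pi$. It replays the run of $\pi$ from its beginning and skips the work already done. At simulated time $u$, job $j$ then has elapsed time $\max(a_j,e_j^\pi(u))$. This needs no clairvoyance, since every job is at least as advanced in reality as in the simulation.

\section{Hedged Simulation}\label{sec:algo}

\paragraph{The algorithm.} Given $\mu$, let $\pi$ be a non-idling policy, defined on all instances, with $\E_\mu\pi(p)=V(\mu)$. Such a policy exists by Lemma~\ref{lem:opt}. Put $\eta=V(\mu)/(nR)$. Until all jobs are complete, $\HS_R$ alternates two steps.
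\begin{enumerate}
\item \emph{Hedge.} While $F-R\,\Phi(e)>-n\eta$, share the machine equally among the unfinished jobs of least elapsed time.
\item \emph{Follow.} Advance the simulation of $\pi$ by $\eta$ units of simulated time, skipping the work already done.
\end{enumerate}

\paragraph{The deficit.} The amount of hedging depends on how far $\pi$ itself is from satisfying the invariant. We measure this by the \emph{deficit} of $\pi$ on the instance $p$,
\[
Z=\sup_{u\ge0}\Big(F^\pi(u)-\frac R2\,\Phi\big(e^\pi(u)\big)\Big)\ \ge0 .
\]

\section{Overview of the analysis}\label{sec:overview}

\subsection{The cost of hedging}

The first result holds instance by instance. It is proved in Appendix~\ref{app:run}.

\begin{lemma}\label{lem:hs}
For $R\ge2$, $\HS_R$ is $R$-robust, and on every instance
\[
\HS_R(p)\le\pi(p)+\frac{\pi(p)+n\eta}{R-1}.
\]
If $R\ge8$, then also $\HS_R(p)\le\pi(p)+4(Z+n\eta)/R$.
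\end{lemma}

\subsection{The deficit of an optimal policy}

The second result is the main step. It is proved in Appendix~\ref{app:deficit}.

\begin{theorem}\label{thm:deficit}
Let $k\ge2$ and $\delta=\sqrt{(\ln k)/R}\le1/2000$. For every $k$-mixture $\mu$, the deficit of the optimal policy of Lemma~\ref{lem:opt} satisfies $\E_\mu Z=O(\delta)\,\E_\mu\OPT$.
\end{theorem}

We cut the run into phases in which the number of unfinished jobs halves. In a phase that starts with $n$ jobs, a small sample fixes a unit of time comparable to a high quantile of the sizes. Work done at elapsed times $O(1/\delta)$ adds only $O(\delta n^2)$ to the deficit. Let $B$ be the amount of deeper work in the phase. The comparison policy makes short \emph{pushes}, each on a single job, until at least $5n/8$ jobs are complete, and then simulates $\pi$. It moves $\Omega(n)$ completions ahead of the deep work, which saves $\Omega(nB)$. Its expected losses are $O(\delta n^2+n\ln k/\delta)=O(\delta n^2)$. Since $\pi$ is optimal, the savings cannot exceed the losses.

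\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Robustness is part of Lemma~\ref{lem:hs}. Its first bound gives consistency $1+3/R$, which suffices when $\delta>1/2000$. Otherwise $R\ge8$ and $\varphi(k,R)=\delta/R$. The second bound, Theorem~\ref{thm:deficit} and $\E\,\OPT\le V(\mu)$ then give consistency $1+O(\delta/R)+4/R^2=1+O(\delta/R)$.
\end{proof}

\subsection{The lower bound}

The hard distribution has $\Theta(R)$ ordinary jobs of size $1$ or $2$, arranged in $\lambda\approx\min\{\log_2k,R\}$ blocks. Each block has a hidden bit that makes one half of its jobs slightly shorter on average. A key job of size about $\kappa=\Theta(\sqrt{\lambda R})$ reveals all the bits. Before finishing the key job, a robust algorithm must work on ordinary jobs. If it completes none of them, the unfinished work causes delays of $\Omega(\kappa)$. If it completes some, each has a constant chance of coming from the wrong half, which also costs $\Omega(\kappa)$. Appendix~\ref{app:lb} makes this precise for adaptive algorithms.

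\section{Discussion}\label{sec:disc}

We have determined the order of the deterministic trade-off for $k$-mixtures, jointly in $k\ge2$ and $\eps$. Our constants are far apart, and we do not obtain an exact curve such as $c(R)$.

\paragraph{Other distributions.} The upper bound assumes finite support, although its constant does not depend on the support. It also covers product distributions, which are $2$-mixtures, but we do not claim that it is tight for them.

\paragraph{Computation.} The proof uses the optimality of $\pi$. Can the same trade-off be attained in time polynomial in the description of the mixture?

\paragraph{Randomized algorithms.} Theorem~\ref{thm:lb} extends by averaging to random choices among deterministic $R$-robust algorithms. It does not cover algorithms that are robust only in expectation.

\newpage
\appendix
\part*{Appendix: complete proofs}

\section{Preliminaries}

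\begin{lemma}[{Necessity of the invariant~\cite[Lemma E.1]{BP26}}]\label{lem:inv}
In every run of a deterministic $R$-robust algorithm, $F(t)\le R\,\Phi(e(t))$ for all $t$.
\end{lemma}
\begin{proof}
The argument does not depend on the type of prediction. Keep the prediction, and give each job unfinished at time $t$ the size $e_j(t)+\zeta$. The run up to $t$ is unchanged, so the cost is at least $F(t)$. The optimum tends to $\Phi(e(t))$ as $\zeta\downarrow0$.
\end{proof}

\begin{lemma}[Thresholds]\label{lem:thr}
Fix a deterministic policy that completes every instance, jobs $i\ne j$, all sizes other than $p_i$, and a bound $p_{\max}$. There is $t\ge0$ such that $e_i(C_j)=\min(p_i,t)$ for every $p_i\le p_{\max}$.
\end{lemma}
\begin{proof}
Let $t$ be the value of $e_i(C_j)$ when $p_i=p_{\max}$. For a smaller $p_i$, the two runs agree until $e_i$ reaches $p_i$. If $t<p_i$, job $j$ completes before that moment, and $e_i(C_j)=t$. Otherwise job $i$ completes no later than $j$, and $e_i(C_j)=p_i$.
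\end{proof}

We denote by $\theta$ the hidden state of a $k$-mixture, that is, the index of the component from which $p$ is drawn.

\begin{lemma}[Posteriors and optimal policies]\label{lem:opt}
Let $\mu$ be a $k$-mixture.
\begin{enumerate}
\item[(a)] Given $\theta$ and any history of a policy that has positive probability, the remaining sizes of the unfinished jobs are independent. Given the history alone, their law is a $k$-mixture.
\item[(b)] $V(\mu)$ is attained, even among randomized policies, by a deterministic non-idling policy that runs one job at a time on the support of $\mu$. After any history of positive probability, its continuation is optimal for the law of the remaining sizes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A history with elapsed times $a$ is the product event that $p_j=a_j$ for the completed jobs and $p_j>a_j$ for the others.

(b) Cut each job into pieces at the possible values of its size. On the support, completions occur only at ends of pieces. Given a deterministic policy, we can therefore execute the pieces one at a time, in the order in which that policy finishes them, and no piece finishes later. There are finitely many decision trees of this kind, so one is optimal. A randomized policy is an average of deterministic ones and does no better. Extend the tree to all instances by switching to Round-Robin when the history becomes impossible under $\mu$. Finally, a better continuation after some history would give a better policy.
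\end{proof}

\section{The run of \texorpdfstring{$\HS_R$}{HS}}\label{app:run}

\begin{proof}[Proof of Lemma~\ref{lem:hs}]
\textbf{Step 1: robustness.} Suppose that a hedging step serves $m$ of the $N$ unfinished jobs. By~\eqref{eq:phi}, $\Phi$ grows at rate at least $1+\frac{m-1}2+(N-m)\ge\frac{N+1}2$, so $F-R\Phi$ decreases. A following step starts with $F-R\Phi\le-n\eta$ and lasts at most $\eta$, so it keeps $F-R\Phi\le0$. The run ends after finitely many steps because $\pi$ never idles. At its end, $F\le R\Phi(p)$.

\medskip\noindent\textbf{Step 2: comparison with $\pi$.} Let $\ell$ be the largest elapsed time reached by a job while it is served in a hedging step, and let $w=\Phi\big((\min(p_j,\ell))_j\big)$. Consider two jobs with $C_i^\pi\le C_j^\pi$. In the run of $\HS_R$, their term in~\eqref{eq:pairs} equals $e_i(t)+e_j(t)$, where $t=\min(C_i,C_j)$. Before $t$, the simulated time is less than $C_i^\pi$, and hedging serves only elapsed times at most $\min(p_i,p_j,\ell)$. Hence
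\[
e_i(t)\le p_i=e_i^\pi(C_j^\pi),\qquad e_j(t)\le e_j^\pi(C_i^\pi)+\min(p_i,p_j,\ell).
\]
Neither schedule idles, so summing over the pairs gives $\HS_R(p)\le\pi(p)+w$.

\medskip\noindent\textbf{Step 3: bounding $w$.} Let $t$ be the end of the last hedging step of positive length, and $u$ the simulated time at that moment. The least elapsed time of an unfinished job never decreases, so $e_j(t)\ge\min(p_j,\ell)$ for all $j$. Also $e(t)\ge e^\pi(u)$. By the stopping rule of the hedging step,
\begin{equation}\label{eq:last}
R\max\{w,\Phi(e^\pi(u))\}\le R\,\Phi(e(t))\le F(t)+n\eta .
\end{equation}
Since $F(t)\le\pi(p)+w$, we get $w\le(\pi(p)+n\eta)/(R-1)$, which is the first bound.

The following steps contribute at most $F^\pi(u)$ to $F(t)$. When hedging serves a job at elapsed time $x$, at most $n_x$ jobs are unfinished, and only $n_x$ jobs ever pass $x$. So hedging contributes at most $\int_0^\ell n_x^2\,dx\le2w$. Replacing the maximum in~\eqref{eq:last} by the average gives $(R/2-2)w\le Z+n\eta$. For $R\ge8$, this is the second bound.
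\end{proof}

\section{The deficit of an optimal policy}\label{app:deficit}

Throughout this section, $\delta=\sqrt{(\ln k)/R}\le1/2000$ and $L=1/\delta$.

\subsection{Choosing a push}

Fix a history and an unfinished job with remaining size $X$. Let $q$ be the posterior of $\theta$, restricted to the states of positive probability. Let $P_\theta$ be the law of $X$ given $\theta$ and the history, and $\bar P=\sum_\theta q_\theta P_\theta$. We write $\E_\theta$ for the expectation given $\theta$ and the history.

A \emph{push of length $b$} runs the job alone for time $\min(X,b)$. Its outcome is the value of $X$ if $X\le b$, and the event $X>b$ otherwise. For a \emph{reward} $r\in[0,1]$, its net cost is
\[
\psi(b)=\min(X,b)-r\,\one[X\le b].
\]
Define the available \emph{gain} and the \emph{waste} of the push by
\[
g_\theta=\max_{0\le b\le L}\big(-\E_\theta\psi(b)\big)\in[0,r],\qquad
\omega_\theta(b)=\max_{0\le t\le b}\E_\theta\big[\psi(b)-\psi(t)\big]\ge0 .
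\]
Let $K_\theta(b)$ be the Kullback--Leibler divergence of the law of the outcome under $P_\theta$ from its law under $\bar P$. It is non-decreasing in $b$. We write $\bar\psi(b)$, $\bar g$, $\bar\omega(b)$ and $I(b)$ for the $q$-averages of $\E_\theta\psi(b)$, $g_\theta$, $\omega_\theta(b)$ and $K_\theta(b)$. Then $I(b)$ is the mutual information between $\theta$ and the outcome, which is the expected decrease of the entropy of $q$.

We use the standard Hellinger bound: for two laws $P,Q$ and any event $A$,
\begin{equation}\label{eq:hell}
\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\le\mathrm{KL}(P\,\|\,Q).
\end{equation}

\begin{lemma}[A push that pays for itself]\label{lem:push}
If $\bar g=\delta$, there is $b\in(0,L]$ in the support of $\bar P$ such that
\[
\bar\omega(b)\le\delta\,\bar P(X\le b)+\frac{100}\delta\,I(b).
\]
\end{lemma}
\begin{proof}
Let the \emph{grid} $0=x_0<x_1<\cdots$ consist of $0$ and the support points of $\bar P$ in $(0,L]$. Rounding $t\in[0,L]$ down to the grid does not increase $\psi(t)$, so the maxima above are attained on the grid. For $P\in\{\bar P,P_\theta\}$, write $P\psi$ for the expectation of $\psi$, and put
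\[
S_l^P=P(X>x_l),\qquad h_l^P=P(X=x_l\mid X>x_{l-1}),
\]
with $h_l^P=0$ if $S_{l-1}^P=0$. We abbreviate these by $\bar S_l,\bar h_l$ and $S_l^\theta,h_l^\theta$.

Let $\chi_l^\theta$ be the divergence of the Bernoulli law with parameter $h_l^\theta$ from that with parameter $\bar h_l$. The chain rule gives $K_\theta(x_m)=\sum_{l\le m}S^\theta_{l-1}\chi_l^\theta$. Here and below, terms with a zero survival factor are omitted.

\medskip\noindent\textbf{Step 1: changing the law.} Let $(P,Q)$ be $(\bar P,P_\theta)$ or $(P_\theta,\bar P)$. Let $x_m$ be the smallest minimizer of $P\psi$ on the grid. Then $S_l^P>0$ for $l<m$. Put $\gamma_m=0$ and
\[
\gamma_l=\frac{P\psi(x_l)-P\psi(x_m)}{S_l^P}\in[0,r]\qquad(l<m).
\]
For $1\le l\le m$, these numbers satisfy $\gamma_{l-1}=rh_l^P-(x_l-x_{l-1})+(1-h_l^P)\gamma_l$. Therefore
\begin{align*}
Q\psi(x_l)-Q\psi(x_{l-1})&=S_{l-1}^Q\big(x_l-x_{l-1}-rh_l^Q\big)\\
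&=S_l^Q\gamma_l-S_{l-1}^Q\gamma_{l-1}+S_{l-1}^Q\big(h_l^P-h_l^Q\big)(r-\gamma_l).
\end{align*}
By~\eqref{eq:hell}, $h_l^P-h_l^Q\le2(h_l^Q\chi_l^\theta)^{1/2}+\chi_l^\theta$. As $0\le r-\gamma_l\le1$, we obtain for $l_0\le l_1\le m$
\begin{equation}\label{eq:change}
Q\psi(x_{l_1})-Q\psi(x_{l_0})\le S_{l_1}^Q\gamma_{l_1}-S_{l_0}^Q\gamma_{l_0}
+\sum_{l_0<l\le l_1}S_{l-1}^Q\Big(2\sqrt{h_l^Q\chi_l^\theta}+\chi_l^\theta\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: some push has negative average net cost.} Suppose that $\bar\psi$ takes a negative value on the grid. Apply~\eqref{eq:change} with $(P,Q)=(\bar P,P_\theta)$ and $l_1=m$, and let $b=x_m>0$. Maximizing over $l_0$ and using the Cauchy--Schwarz inequality,
\[
\omega_\theta(b)\le2\sqrt{P_\theta(X\le b)\,K_\theta(b)}+K_\theta(b)\le\delta P_\theta(X\le b)+\frac2\delta K_\theta(b).
\]
Averaging over $\theta$ proves the lemma in this case.

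\medskip\noindent\textbf{Step 3: no push has negative average net cost.} Now let $\bar\psi\ge0$ on the grid. We have $\bar\omega(b)\le\bar\psi(b)+\bar g=\bar\psi(b)+\delta$. So, if the lemma fails, then
\begin{equation}\label{eq:noinfo}
I(b)\le\frac\delta{100}\big(\bar\psi(b)+\delta\big)\qquad\text{for every grid point }b .
\end{equation}
We show that this forces $\bar g<\delta$.

Fix $\theta$ and take $(P,Q)=(P_\theta,\bar P)$ and $l_0=0$, so that $\gamma_0=g_\theta$. Let $l_1$ be the first index $l$ such that $l=m$ or $S_l^\theta<\bar S_l/2$, and put $b_\theta=x_{l_1}$. Then $\bar S_{l-1}\le2S_{l-1}^\theta$ for $1\le l\le l_1$. Together with $\E_\theta\psi(x_m)\le0$, this gives
\[
\bar\psi(b_\theta)\le2\,\E_\theta\min(X,x_m)\le2 .
\]
Hence $b^*=\max_\theta b_\theta$ satisfies $I(b^*)\le3\delta/100$ by~\eqref{eq:noinfo}.

If $l_1<m$, then~\eqref{eq:hell} gives $K_\theta(b_\theta)\ge(1-2^{-1/2})^2\bar S_{l_1}\ge\bar S_{l_1}/12$. If $l_1=m$, then $\gamma_{l_1}=0$. In both cases $\bar S_{l_1}\gamma_{l_1}\le12K_\theta(b^*)$. Moreover $\sum_{l\le l_1}\bar S_{l-1}\chi_l^\theta\le2K_\theta(b^*)$. So~\eqref{eq:change} becomes
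\begin{equation}\label{eq:gain}
g_\theta+\bar\psi(b_\theta)\le14K_\theta(b^*)+2\sum_{l\le l_1}\sqrt{\bar S_{l-1}\bar h_l}\,\sqrt{2S_{l-1}^\theta\chi_l^\theta}.
\end{equation}

\medskip\noindent\textbf{Step 4: summing over scales.} For $i\ge0$, let $y_i=2^i\delta/4$ and let $\beta_i$ be the largest grid point with $\bar\psi(\beta_i)\le y_i$. Put $\beta_{-1}=0$ and $v_i=\bar P(\beta_{i-1}<X\le\beta_i)$. Then $\sum_iv_i\le1$, and~\eqref{eq:noinfo} gives $I(\beta_i)\le\delta y_i/20$.

By Cauchy--Schwarz, the indices with $x_l\in(\beta_{i-1},\beta_i]$ contribute to the last term of~\eqref{eq:gain} at most
\[
2\sqrt{2v_iK_\theta(\beta_i)}\le\frac{y_i}4+\frac{8v_iK_\theta(\beta_i)}{y_i}.
\]
Only the scales $i\le i_\theta$ occur, where $i_\theta$ is the least $i\ge0$ with $b_\theta\le\beta_i$. If $i_\theta\ge1$, then $\bar\psi(b_\theta)>y_{i_\theta}/2$. In all cases, $\sum_{i\le i_\theta}y_i/4\le y_{i_\theta}/2\le\bar\psi(b_\theta)+\delta/8$. Thus
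\[
g_\theta\le\frac\delta8+14K_\theta(b^*)+\sum_{i\ge0}\frac{8v_iK_\theta(\beta_i)}{y_i}.
\]
Averaging over $\theta$ gives $\bar g\le\big(\frac18+\frac{42}{100}+\frac8{20}\big)\delta<\delta$, a contradiction.
\end{proof}

\subsection{Placing a push before an arbitrary policy}

Fix a deterministic non-idling policy $\pi$ on $n$ jobs. Consider a history of another schedule, with elapsed times $a$, cost so far $F$, and set $U$ of unfinished jobs. For distinct $i,j\in U$, put
\[
X_j=p_j-a_j,\qquad d_{ij}=\big(e_i^\pi(C_j^\pi)-a_i\big)^+ .
\]
If the schedule now finishes by simulating $\pi$, its total cost is
\[
\Lambda=F+\sum_{j\in U}X_j+\sum_{i,j\in U,\ i\ne j}d_{ij}.
\]
Let $\Lambda'$ be the same quantity after one more push, of length $b$, on a job $i\in U$. The push adds $|U|\min(X_i,b)$ to $F$, and it reduces $X_i$ by $\min(X_i,b)$ and each $d_{ij}$ by $\min(d_{ij},b)$. If it completes $i$, it also removes the terms $d_{ji}$. Hence
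\begin{equation}\label{eq:diff}
\Lambda-\Lambda'=\sum_{j\in U\setminus\{i\}}\Big(\one[X_i\le b]\,d_{ji}-\min(X_i,b)+\min(d_{ij},b)\Big).
\end{equation}
Define the \emph{profit} of the push by
\[
\Pi=\one[X_i\le b]\sum_{j\in U\setminus\{i\}}(d_{ji}-L)^+ ,
\]
and its \emph{loss} as $\Pi-(\Lambda-\Lambda')$. By~\eqref{eq:diff}, the loss is always at most $nb$. In the next lemma, $g_{j,\theta}$ is the gain of job $j$ and $\omega_\theta(b)$ is the waste of the push on $i$, both for the same reward $r$.

\begin{lemma}[Exchange]\label{lem:exch}
For every $r\in[0,1]$, the expected loss of the push, given $\theta$ and the history, is at most
\[
n\,\omega_\theta(b)+P_\theta(X_i\le b)\sum_{j\in U\setminus\{i\}}\big(g_{j,\theta}+\delta\big).
\]
\end{lemma}
\begin{proof}
Write $\psi_j$ for the net cost function of job $j$. We first claim that, for every $t\ge0$,
\begin{equation}\label{eq:deep}
\E_\theta\psi_j(t)\ge\E_\theta\big(\min(X_j,t)-L\big)^+-g_{j,\theta}-\delta .
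\end{equation}
For $t\le L$ this follows from the definition of the gain. For $t>L$,
\[
\E_\theta\psi_j(t)\ge\E_\theta\psi_j(L)+\E_\theta\big(\min(X_j,t)-L\big)^+-P_\theta(X_j>L).
\]
Here $P_\theta(X_j>L)\le\delta\,\E_\theta\min(X_j,L)\le\delta(\E_\theta\psi_j(L)+1)$. Since $(1-\delta)\E_\theta\psi_j(L)\ge-g_{j,\theta}$, the claim follows.

Fix $j$. By Lemma~\ref{lem:thr}, $d_{ij}=\min(X_i,t)$ and $d_{ji}=\min(X_j,t')$, where $t$ does not depend on $X_i$ and $t'$ does not depend on $X_j$. If $X_i>t$, then $\pi$ completes $j$ before $i$, so $X_j\le t'$. Therefore $\one[t<X_i\le b]\le\one[X_i\le b]\,\one[X_j\le t']$, and the term of $j$ in~\eqref{eq:diff} is at least
\[
\one[X_i\le b]\,\psi_j(t')-\big(\psi_i(b)-\psi_i(\min(t,b))\big).
\]
Given $\theta$, the remaining sizes are independent. For the first term, condition on all of them except $X_j$ and apply~\eqref{eq:deep}. For the second, condition on all of them except $X_i$: the bracket has expectation at most $\omega_\theta(b)$. Summing over $j$ completes the proof.
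\end{proof}

\subsection{One phase}

\begin{proposition}\label{prop:phase}
Let $\pi$ be a deterministic non-idling optimal policy for a $k$-mixture on $n\ge R/2$ jobs. Let $\tau$ be the first time at which at most $n/2$ jobs are unfinished under $\pi$, and put
\[
Z_0=\sup_{t\le\tau}\Big(nt-\frac R2\Phi\big(e^\pi(t)\big)\Big),\qquad
\sigma=\int_0^\infty\Big(\frac{n_x}n\Big)^3dx .
\]
Then $\E Z_0=O(\delta n^2)\,\E\sigma$.
\end{proposition}
\begin{proof}
We construct a randomized policy $\pi'$ and compare it with $\pi$. From $k\ge2$ and $n\ge R/2$,
\begin{equation}\label{eq:params}
\ln k\le2\delta^2n,\qquad 1/\delta\le3\delta n,\qquad 1/(\delta R)\le2\delta .
\end{equation}

\noindent\textbf{Step 1: choosing a unit of time.} Let $M=\lceil1/\delta\rceil$. The policy $\pi'$ draws a uniformly random set of $16M$ jobs. By~\eqref{eq:params}, $16M\le96\delta n\le n/16$. It runs Round-Robin on them until fewer than $M$ are unfinished. The elapsed time $s$ that it reaches is the $M$-th largest size in the sample. This stage costs at most $16Mns=O(\delta n^2s)$, so at its end $\Lambda\le\pi(p)+O(\delta n^2s)$.

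If $s>x$, the sample contains at least $\binom M3$ triples of jobs longer than $x$. By Markov's inequality, this has probability at most $\binom{16M}3(n_x/n)^3/\binom M3$ given $p$. Integrating over $x$,
\begin{equation}\label{eq:s}
\E[s\mid p]=O(\sigma).
\end{equation}
Call the sample \emph{good} if $n_s\le n/8$, and \emph{bad} otherwise. Let $x^*$ be the $(\lfloor n/8\rfloor+1)$-th largest size, so that $x^*\le512\sigma$. A bad sample has $s<x^*$, so fewer than $M$ of its jobs have size at least $x^*$. The number of such jobs is hypergeometric, with mean at least $2M$ and variance at most its mean. Chebyshev's inequality gives
\begin{equation}\label{eq:bad}
\Prob(\text{bad}\mid p)\le2/M\le2\delta,\qquad\E[s\,\one_{\rm bad}\mid p]=O(\delta\sigma).
\end{equation}

In Steps 2--5 we condition on the history of this stage, and measure time in units of $8s$. Thus $s=1/8$.

\medskip\noindent\textbf{Step 2: the pushes.} Call an unfinished job \emph{active} if $a_j<L$, and \emph{inactive} otherwise. Let $\bar g_j(r)$ be the average gain of job $j$ under the current posterior. It is continuous in $r$ and vanishes at $r=0$. As long as some active job has $\bar g_j(1)>\delta$, the policy chooses $r\in(0,1)$ such that
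\[
\max_{j\text{ active}}\bar g_j(r)=\delta ,
\]
and applies the push of Lemma~\ref{lem:push} to an active job $i$ attaining the maximum. Every push brings a job to a new possible value of its size, so the number of pushes is bounded. All elapsed times stay below $2L$.

Summed over the pushes, the completion probabilities have expectation at most $n$. The informations $I(b)$ have expected sum at most $\ln k$, which bounds the initial entropy. By Lemma~\ref{lem:push} and~\eqref{eq:params},
\begin{equation}\label{eq:waste}
\E\sum_{\rm pushes}\bar\omega(b)\le\delta n+\frac{100\ln k}\delta\le201\,\delta n .
\end{equation}
The expected duration of a push is at most $\bar P(X_i\le b)+\bar\omega(b)$, because $\E_\theta\psi(b)\le\omega_\theta(b)$. Including the sampling stage, the elapsed times at the end of this step therefore satisfy $\E|a|\le3n$. Let $W$ be the number of jobs with $a_j\ge L$ at that moment. Then $\E W\le3\delta n$, and at no earlier time are more than $W$ jobs inactive.

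\medskip\noindent\textbf{Step 3: their loss.} We average Lemma~\ref{lem:exch} over the posterior. By~\eqref{eq:hell}, $P_\theta(X_i\le b)\le2\bar P(X_i\le b)+2K_\theta(b)$. Since gains are at most $1$, every active job $j$ satisfies
\[
\sum_\theta q_\theta P_\theta(X_i\le b)\,g_{j,\theta}\le2\delta\,\bar P(X_i\le b)+2I(b).
\]
For an inactive job, the left side is at most $\bar P(X_i\le b)$. So the expected loss of a push, given the history, is at most
\[
n\,\bar\omega(b)+2n\,I(b)+\bar P(X_i\le b)\big(3\delta n+|\{\text{inactive jobs}\}|\big).
\]
In the expected sum over the pushes, we may replace $\bar P(X_i\le b)$ by the indicator that the push completes its job. This happens at most $n$ times. By~\eqref{eq:params} and~\eqref{eq:waste}, the total expected loss is at most
\[
201\delta n^2+2n\ln k+3\delta n^2+n\,\E W=O(\delta n^2).
\]

\noindent\textbf{Step 4: completing enough jobs.} If more than $3n/8$ jobs are still unfinished, $\pi'$ makes a \emph{sweep}: it gives each of them one push of length $1/8$. Afterwards, in either case, it simulates $\pi$ to the end. The total loss of a sweep is at most $n^2/8$. We bound its probability.

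At the end of Step 2, let $Y$ be the number of unfinished jobs with $X_j\le1/8$. Let $G$ be the sum of the gains $g_{j,\theta}$ of the unfinished jobs, for reward $1$ and the true state $\theta$. The stopping rule gives $\E G\le\delta n+\E W\le4\delta n$. Since $g_{j,\theta}\ge P_\theta(X_j\le1/8)-1/8$, given $\theta$ and the history, $Y$ is a sum of independent indicators with mean at most $G+n/8$. By the inequalities of Markov and Chebyshev,
\[
\Prob(Y>n/4)\le\Prob(G>n/16)+64/n=O(\delta).
\]
A sweep with a good sample implies $Y>n/4$. So the expected loss of the sweep is at most $O(\delta n^2)+\frac{n^2}8\Prob(\text{bad})$.

\medskip\noindent\textbf{Step 5: the profit.} Let $B=\sum_j(e_j^\pi(\tau)-4L)^+$. Before the simulation starts, all elapsed times are at most $3L$. In particular, the jobs completed by then contribute nothing to $B$. Consider a push that completes a job $i$ with $C_i^\pi\ge\tau$. Every other unfinished job has $d_{ji}\ge e_j^\pi(\tau)-3L$, so the profit of this push is at least $B$.

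With a good sample, at least $5n/8$ jobs are complete when the simulation starts, whether or not there was a sweep. At most $n/16$ of them were completed in Step 1, and at most $n/2$ have $C_i^\pi<\tau$. Profits are non-negative, so the total profit is at least $\frac n{16}B\,\one_{\rm good}$.

\medskip\noindent\textbf{Step 6: conclusion.} We return to the original unit of time and remove the conditioning. Now $B=\sum_j(e_j^\pi(\tau)-H)^+$ with $H=32s/\delta$. The changes of $\Lambda$ telescope, and its final value is the cost of $\pi'$. Since $\pi$ is optimal,
\[
0\ge\E[\pi(p)-\pi'(p)]\ge\frac n{16}\E[B\,\one_{\rm good}]-O(\delta n^2)\,\E s-n^2\,\E[s\,\one_{\rm bad}].
\]
By~\eqref{eq:s} and~\eqref{eq:bad}, $n\,\E[B\,\one_{\rm good}]=O(\delta n^2)\,\E\sigma$.

For $t\le\tau$, write $\nu_x=\nu_x(e^\pi(t))$. Then $t\le B+\int_0^H\nu_x\,dx$, and by~\eqref{eq:phi},
\[
nt-\frac R2\Phi\big(e^\pi(t)\big)\le nB+\int_0^H\Big(n\nu_x-\frac R4\nu_x^2\Big)dx\le nB+\frac{Hn^2}R .
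\]
Thus $Z_0\le nB+64\delta n^2s$ by~\eqref{eq:params}. Finally, $Z_0$ depends only on $p$, and $\Prob(\text{good}\mid p)\ge1/2$. Hence $\E Z_0\le2\,\E[Z_0\one_{\rm good}]=O(\delta n^2)\,\E\sigma$.
\end{proof}

\subsection{Summing the phases}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
Let $N_0=n$ and $N_{l+1}=\lfloor N_l/2\rfloor$. For $N_l\ge1$, phase $l$ of the run of $\pi$ starts when $N_l$ jobs are unfinished and ends when $N_{l+1}$ are. Let $z^l(t)$ be the vector of processing given in this phase up to time $t$. Then
\[
F^\pi(t)\le\sum_lN_l|z^l(t)|,\qquad\Phi(e^\pi(t))\ge\sum_l\Phi(z^l(t)).
\]
So $Z\le\sum_lZ_l$, where $Z_l=\sup_t\big(N_l|z^l(t)|-\frac R2\Phi(z^l(t))\big)$.

If $N_l<R/2$, then $Z_l=0$, because $\Phi(z)\ge|z|$. Otherwise, condition on the history at the start of the phase. By Lemma~\ref{lem:opt}, Proposition~\ref{prop:phase} applies to the remaining sizes, and at most $\min(n_x,N_l)$ of these exceed $x$. Therefore
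\[
\E Z\le O(\delta)\,\E\int_0^\infty\sum_lN_l^2\min\Big\{1,\frac{n_x}{N_l}\Big\}^3dx .
\]
Since $N_{l+1}\le N_l/2$, the terms with $N_l\le n_x$ sum to at most $\frac43n_x^2$, and the others to at most $2n_x^2$. By~\eqref{eq:phi}, $\int_0^\infty n_x^2\,dx\le2\,\OPT$.
\end{proof}

\section{The lower bound}\label{app:lb}

This section proves Theorem~\ref{thm:lb}. Its notation is independent of that of Appendix~\ref{app:deficit}.

\paragraph{The distribution.} Put
\[
\lambda=\min\{\lfloor\log_2k\rfloor,\lceil R\rceil\},\quad g=\lceil R/\lambda\rceil,\quad m=\lambda g,\quad
\Delta=\frac1{24\sqrt g},\quad\kappa=\frac{\Delta m}{60}=\frac{\sqrt{\lambda m}}{1440}.
\]
Then $R\le m\le3R$. There are $2m$ \emph{ordinary} jobs, divided into $\lambda$ blocks, and each block consists of two groups of $g$ jobs. The state $\theta$ is uniform on $\{0,1\}^\lambda$. Its $b$-th bit says which group of block $b$ is \emph{fast}; the other group is \emph{slow}. Given $\theta$, the ordinary sizes are independent and lie in $\{1,2\}$. A fast job has size $1$ with probability $\frac12+\Delta$, and a slow job with probability $\frac12-\Delta$. Let $\bar p_j=\frac32\mp\Delta$ be the mean of $p_j$ given $\theta$.

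There is also a \emph{key job} $0$, of size $p_0=\kappa+\zeta_\theta$, where the numbers $\zeta_\theta\in(0,\kappa/(16m)]$ are distinct. The resulting distribution $\mu$ is a $k$-mixture.

A policy can run the key job, read $\theta$ from its size, and then run the fast jobs followed by the slow ones. Below, sums over pairs $i<j$ range over ordinary jobs. By~\eqref{eq:pairs},
\begin{equation}\label{eq:V}
V(\mu)\le\E\Big[|p|+\sum_{i<j}\min(\bar p_i,\bar p_j)\Big]+2m\kappa+\frac\kappa8 .
\end{equation}
There are at most $3m$ jobs, of total size at most $5m$, so also $V(\mu)\le15m^2$.

\paragraph{Setting.} Fix a deterministic $R$-robust algorithm $A$ with prediction $\mu$. Let $\tau$ be the first time at which $e_0=\kappa$. The key job is still unfinished then, so it has given no information. Let $J$ be the number of ordinary jobs completed by time $\tau$. Order the ordinary jobs by completion time, with ties broken by index. Let $\Inv$ be the number of pairs in which a slow job precedes a fast one.

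\begin{lemma}[Excess cost]\label{lem:excess}
$\E A-V(\mu)\ge2\Delta\,\E\,\Inv-\frac54\kappa\,\E J+\frac\kappa8$.
\end{lemma}
\begin{proof}
Fix $\theta$, an ordinary job $i$ and a threshold $t$, and let $e=\min(p_i,t)$. Then
\begin{equation}\label{eq:amort}
\E[e\mid\theta]\ge\E\Big[\bar p_i\one[e=p_i]+\frac e4\one[e<p_i]\ \Big|\ \theta\Big].
\end{equation}
This is clear for $t<1$, and it is an equality for $t\ge2$. For $1\le t<2$, the difference between the two sides is $(1-h)(\frac34t-h)\ge0$, where $h=\Prob(p_i=1\mid\theta)\le\frac34$. By Lemma~\ref{lem:thr} and independence, \eqref{eq:amort} also holds for $e=e_i(C_j)$.

Apply it to both terms of each ordinary pair in~\eqref{eq:pairs}. The job that comes first is charged its mean. These charges add up to $\sum_{i<j}\min(\bar p_i,\bar p_j)+2\Delta\,\Inv$. The other job is charged at least a quarter of its elapsed time at the first completion of the pair. When $J=0$, this is at least $\frac14\min(e_i(\tau),e_j(\tau))$.

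For each of the $2m-J$ ordinary jobs $j$ unfinished at $\tau$, the pair $\{0,j\}$ contributes at least $\kappa+e_j(\tau)$. Put $T=\sum_{j\ne0}e_j(\tau)$ and $Q=\sum_{i<j}\min(e_i(\tau),e_j(\tau))$. Subtracting~\eqref{eq:V} gives
\[
\E A-V(\mu)\ge\E\Big[2\Delta\,\Inv-\kappa J+\one[J=0]\Big(T+\frac Q4\Big)\Big]-\frac\kappa8 .
\]
When $J=0$, Lemma~\ref{lem:inv} gives
\[
2R\kappa\le(2m+1)\kappa\le F(\tau)\le R\,\Phi(e(\tau))\le R(\kappa+2T+Q),
\]
so $T+Q/4\ge\kappa/4$. The lemma follows from $\Prob(J=0)\ge1-\E J$.
\end{proof}

\begin{lemma}[Early completions cause inversions]\label{lem:invs}
$\E\,\Inv\ge\frac m{96}\,\E J$.
\end{lemma}
\begin{proof}
An \emph{observation} occurs when an ordinary job reaches elapsed time $1$ or $2$. We call the first kind a \emph{toss}, since it reveals the size of the job. List the observations up to time $\tau$ in chronological order, with ties broken by index. Stop the list after $\lceil m/2\rceil$ completions. It then contains $J'=\min(J,\lceil m/2\rceil)\ge J/4$ completions. Each slow job completed in the list precedes at least $m/2$ fast jobs.

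Whether the list continues, and which job is observed next, is determined by the earlier outcomes. Hence the bits of $\theta$ remain independent under the posterior. The posterior probability $q_b$ that bit $b$ equals $1$ is a martingale that starts at $\frac12$ and moves only at tosses in block $b$. By Bayes' rule, each move has absolute value at most
\[
\frac{2\Delta\,q_b(1-q_b)}{1/2-\Delta}\le2\Delta\le\frac1{12}.
\]

Block $b$ \emph{closes} at the first observation after which $q_b\notin(\frac13,\frac23)$. Let $T_b$ and $J_b$ count the tosses and the completions of block $b$ in the list, up to and including the observation that closes it, if there is one. Right after each completion counted in $J_b$, we have $q_b\in[\frac14,\frac34]$. The completed job is then slow with conditional probability at least $\frac14$. Therefore
\[
\E\,\Inv\ge\frac m8\sum_b\E J_b .
\]
Each toss is a completion with conditional probability at least $\frac14$, so $\E T_b\le4\,\E J_b$. The martingale $q_b$, stopped when the block closes, has variance at most $4\Delta^2\,\E T_b$. By Chebyshev's inequality,
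\[
\Prob(b\text{ closes})\le36\cdot16\Delta^2\,\E J_b=\frac{\E J_b}g .
\]
A block has $2g$ jobs, so $J'\le\sum_b\big(J_b+2g\,\one[b\text{ closes}]\big)$. It follows that $\E J\le4\,\E J'\le12\sum_b\E J_b$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The choice of $\kappa$ gives $2\Delta m/96=\frac54\kappa$. By Lemmas~\ref{lem:excess} and~\ref{lem:invs}, $\E A-V(\mu)\ge\kappa/8$. Hence
\[
\frac{\E A}{V(\mu)}-1\ge\frac\kappa{120m^2}=\Omega\Big(\frac{\sqrt\lambda}{R^{3/2}}\Big).
\]
Since $\lambda\ge\min\{\frac12\ln k,R\}$, this is $\Omega(\varphi(k,R))$.
\end{proof}

\section{The trade-off near consistency \texorpdfstring{$1$}{1}}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Let $\rho=\min\{(\ln k)^{1/3}\eps^{-2/3},\eps^{-1}\}$. Then $\varphi(k,\rho)=\eps$ and $\rho\ge(\ln2)^{1/3}>2/3$. We have $\varphi(k,a\rho)\le\eps/a$ for $a\ge1$, and $\varphi(k,a\rho)\ge\eps/a$ for $0<a\le1$. Theorem~\ref{thm:ub} with $R=\max\{C_1,3\}\rho$ gives consistency at most $1+\eps$. Theorem~\ref{thm:lb} excludes this consistency for every $R$ with $2\le R<\min\{c_1,1\}\rho$.
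\end{proof}

\end{document}
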